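# A Short Proof of the Limit Law of the Regularity Index Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu$ be a probability measure with a density on $\mathbb R^d$. Suppose that its mean density on the ball of radius $\delta$ about $x$ is $f(x)+C_x\delta^{\alpha_x}+\mathrm o(\delta^{\alpha_x})$, with $f(x)>0$, $C_x\neq0$ and $\alpha_x>0$. Beirlant, Berlinet and Biau estimate $\alpha_x$ from three nearest neighbor density estimates. They prove consistency when the number $k_n$ of neighbors is $\mathrm o(n)$ and grows fast enough. They prove asymptotic normality when the expansion has a further term, of order $\delta^{\beta_x}$, and $k_n$ obeys two further upper bounds; that proof rests on Gaussian approximations of two quantile processes. We derive both theorems, under the same conditions on $k_n$, from one exact identity, the central limit theorem for i.i.d. sums and the delta method. The further term may be replaced by a bound $\mathrm O(\delta^{\beta_x})$.

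***Index Terms*** — Lebesgue point, regularity index, nearest neighbor density estimation, order statistics, asymptotic normality.

***AMS Classification***: 62G05, 62G20.

## 1 Introduction

### 1.1 Motivations

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, a point $x$, and a probability measure $\mu$ that has a density with respect to the Lebesgue measure $\lambda$. Write $B(x,\delta)$ for the open ball with center $x$ and radius $\delta$, and $V_d$ for the volume of the unit ball. Berlinet and Levallois [2] observed that nearest neighbor estimation at $x$ depends on the behavior of the mean density on small balls, however irregular the density itself may be. Building on this, Beirlant, Berlinet and Biau [1] introduced the model

$$
\varphi(\delta):=\frac{\mu\big(B(x,\delta)\big)}{V_d\,\delta^d}=f(x)+C_x\,\delta^{\alpha_x}+r(\delta),\qquad r(\delta)=\mathrm o(\delta^{\alpha_x})\quad\text{as }\delta\downarrow0, \tag{1.1}
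$$

where $C_x\ne0$ and $\alpha_x>0$. The exponent $\alpha_x$ is called the *regularity index*. They constructed an estimator of it in the manner of Pickands [12] and Drees and Kaufmann [8]. Their main results are its consistency and its asymptotic normality, when $f(x)>0$ and the number of neighbors lies in a suitable range. These are Theorems 2.1 and 2.2 of [1] (we follow the numbering of the preprint version), and they carry the same numbers below.

For asymptotic normality, [1] assumes that $r(\delta)=D_x\delta^{\beta_x}+\mathrm o(\delta^{\beta_x})$ with $D_x\neq0$ and $\beta_x>\alpha_x$. We shall need only

$$
r(\delta)=\mathrm O(\delta^{\beta_x})\quad\text{as }\delta\downarrow0,\qquad\text{for some }\beta_x>\alpha_x. \tag{1.2}
$$

The proof of normality in [1] compares the estimator with an auxiliary random index, and then compares that index with $\alpha_x$. The first comparison uses a Wiener approximation of the tail quantile process, obtained from Mason [11] and Vervaat's lemma. The second uses the theory of generalized quantile processes of Einmahl and Mason [9] to expand the nearest neighbor radii. We have not found another proof in the literature. Later work of Berlinet and Servien treats the limit law of a single nearest neighbor density estimate [3], and the weak and strong convergence of an empirical version of the index [4].

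The purpose of this note is to remove both process approximations, the auxiliary index and the higher order expansion of the radii. The radius of a nearest neighbor ball is an explicit function of the density estimate. Evaluating (1.1) at that radius therefore gives an exact equation, (2.7) below, with the estimate on both sides. Passing to the limit in this equation proves consistency. Substituting the rate so obtained back into the same equation proves normality.

The ingredients have a history. That the masses of the nearest neighbor balls are uniform order statistics is used as early as Loftsgaarden and Quesenberry [10]. Their classical representation by exponential sums is applied to nearest neighbor estimates by Biau, Chazal, Cohen-Steiner, Devroye and Rodríguez [5] and by Biau and Devroye [6]. Dekkers and de Haan [7] treat Pickands' estimator through exponential order statistics in a similar spirit. The two elementary relations behind (2.7) occur in [1], as does the delta method. What we add is the observation that back-substitution, a standard device of asymptotic analysis, makes the rest of the machinery unnecessary.

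Section 2 gives the estimator and the proofs of the two theorems, followed by two remarks on the conditions. Section 3 proves the one fact about uniform order statistics that we use. The applications to density estimation in Section 3 of [1] are not reconsidered here.

### 1.2 Examples

Both examples come from [1], with $d=1$, the usual norm and $x=0$.

• For the density $e^{-|y|}/2$ we have $\varphi(\delta)=1/2-\delta/4+\mathrm O(\delta^2)$. Thus $\alpha_0=1$ and $\beta_0=2$, and Theorem 2.2 applies when $n^{2/3}\ll k_n\ll n^{4/5}$.

• For the density $\big[2+\sqrt{|y|}-\cos(1/y)+2y\sin(1/y)\big]/\kappa$ on $[-1,1]$, where $\kappa$ is the normalizing constant,

$$
\kappa\,\varphi(\delta)=2+\tfrac23\,\delta^{1/2}+\delta\sin(1/\delta),\qquad 0<\delta\le1 .
$$

The remainder oscillates, so the normality theorem of [1] does not apply as stated. Condition (1.2) holds with $\beta_0=1$, and Theorem 2.2 below applies when $n^{1/2}\ll k_n\ll n^{2/3}$.

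## 2 Estimation of the regularity index

### 2.1 Definition of the estimator

Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $R_1\le\dots\le R_n$ be their ordered distances to $x$. These are almost surely positive. The density estimate based on $j$ neighbors is

$$
f_j=f_j(x)=\frac{j}{nV_d\,R_j^d}.
$$

Fix $\tau>1$ and a sequence of positive integers $k=k_n$ such that

$$
k_n\to\infty\qquad\text{and}\qquad k_n/n\to0. \tag{2.1}
$$

We take $n$ large enough that $\tau^2k\le n$. The estimator of [1] is

$$
\hat\alpha_{n,x}=\Psi\big(f_k,\,f_{\lfloor\tau k\rfloor},\,f_{\lfloor\tau^2k\rfloor}\big),\qquad 
\Psi(y_0,y_1,y_2)=\frac{d}{\log\tau}\,\log\frac{y_2-y_1}{y_1-y_0}, \tag{2.2}
$$

with $\Psi=0$ when the ratio is undefined or not positive. Note that $\Psi$ is unchanged when the same invertible affine map is applied to its three arguments.

We use the abbreviations

$$
f=f(x),\qquad a=\frac{\alpha_x}{d},\qquad \theta=\tau^a,\qquad c=\frac{C_x}{(V_d f)^{a}},\qquad h_n=\Big(\frac kn\Big)^{a},\qquad s_n=\sqrt k\,h_n .
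$$

Here $h_n$ is the order of the bias of $f_k$, and $s_n$ compares it with the order $k^{-1/2}$ of the fluctuations. Throughout, $t$ ranges over $T=\{1,\tau,\tau^2\}$ and $j$ stands for $\lfloor tk\rfloor$.

### 2.2 Asymptotic results

We begin with consistency.

**Theorem 2.1** *Assume (1.1) with $f(x)>0$. If (2.1) holds and*

$$
\lim_{n\to\infty}\frac{k_n^{\alpha_x+d/2}}{n^{\alpha_x}}=\infty, \tag{2.3}
$$

*then*

$$
\frac{f_{\lfloor\tau^2k_n\rfloor}(x)-f_{\lfloor\tau k_n\rfloor}(x)}{f_{\lfloor\tau k_n\rfloor}(x)-f_{k_n}(x)}\to\tau^{\alpha_x/d}\quad\text{in probability},
$$

*and hence $\hat\alpha_{n,x}\to\alpha_x$ in probability.*

Condition (2.3) says that $s_n\to\infty$. The probabilistic input for both theorems is the following classical fact, proved in Section 3. It makes no use of the model (1.1).

**Proposition 2.1** *Assume (2.1), and put*

$$
U_j=\mu\big(B(x,R_j)\big),\qquad Z_n(t)=\sqrt k\,\Big(\frac{nU_j}{j}-1\Big).
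$$

*Then $(Z_n(t))_{t\in T}$ converges in distribution to a centered Gaussian vector $(Z(t))_{t\in T}$ with covariance $\mathbf E\,Z(t)Z(t')=1/\max(t,t')$.*

It follows from this covariance that the increments

$$
\xi_1=Z(1)-Z(\tau),\qquad \xi_2=Z(\tau)-Z(\tau^2)
$$

are independent, with

$$
\mathbf{Var}\,\xi_1=\frac{\tau-1}{\tau},\qquad \mathbf{Var}\,\xi_2=\frac{\tau-1}{\tau^2}. \tag{2.4}
$$

**Proof of Theorem 2.1** The definitions of $f_j$ and $Z_n(t)$ give

$$
\varphi(R_j)=f_j\Big(1+\frac{Z_n(t)}{\sqrt k}\Big)\qquad\text{and}\qquad R_j^d=\frac{j}{nV_d\,f_j}. \tag{2.5}
$$

By Proposition 2.1, $Z_n(t)=\mathrm O_{\mathbf P}(1)$, so $U_j\to0$ in probability. Since $f>0$, every ball centered at $x$ has positive mass. Hence, for each $\delta>0$,

$$
\mathbf P(R_j>\delta)\le\mathbf P\big(U_j\ge\mu(B(x,\delta))\big)\to0 .
$$

Thus $\varphi(R_j)\to f$ in probability, and (2.5) yields

$$
f_j\to f\ \text{ in probability},\qquad R_j^d=\mathrm O_{\mathbf P}(k/n). \tag{2.6}
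$$

Now take $\delta=R_j$ in (1.1), and use (2.5) to replace $\varphi(R_j)$ and $R_j^{\alpha_x}$. After division by $c\,h_n$ we obtain the exact identity

$$
\boxed{\;G_n(t):=\frac{f_j-f}{c\,h_n}=\Big(\frac jk\Big)^{a}\Big(\frac f{f_j}\Big)^{a}-\frac{f_j\,Z_n(t)}{c\,s_n}+\frac{r(R_j)}{c\,h_n}.\;} \tag{2.7}
$$

By (2.6), the first term on the right tends to $t^a$ in probability. The second tends to $0$ because $s_n\to\infty$. The third tends to $0$ because $r(R_j)=\mathrm o_{\mathbf P}(R_j^{\alpha_x})=\mathrm o_{\mathbf P}(h_n)$. Therefore

$$
G_n(t)\to t^a\quad\text{in probability}. \tag{2.8}
$$

The ratio in the theorem equals $[G_n(\tau^2)-G_n(\tau)]/[G_n(\tau)-G_n(1)]$, which tends in probability to $(\theta^2-\theta)/(\theta-1)=\theta$. ■

The limit law comes from a second look at (2.7).

**Theorem 2.2** *In addition to the assumptions of Theorem 2.1, assume (1.2) and*

$$
\lim_{n\to\infty}\frac{k_n^{2\alpha_x+d/2}}{n^{2\alpha_x}}=0,\qquad 
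\lim_{n\to\infty}\frac{k_n^{\beta_x+d/2}}{n^{\beta_x}}=0. \tag{2.9}
$$

*Then*

$$
\frac{k_n^{1/2+\alpha_x/d}}{n^{\alpha_x/d}}\,\big(\hat\alpha_{n,x}-\alpha_x\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma_x^2),
$$

*where*

$$
\sigma_x^2=\left(\frac{d\,V_d^{\alpha_x/d}\,f^{1+\alpha_x/d}(x)}{C_x\,\tau^{1+\alpha_x/d}\,(\tau^{\alpha_x/d}-1)\log\tau}\right)^{2}\big(1+\tau^{1+2\alpha_x/d}\big)(\tau-1).
$$

**Proof of Theorem 2.2** Put $b=\beta_x/d$. The normalizing factor in the theorem is $s_n$, and (2.9) says that $s_nh_n\to0$ and $\sqrt k\,(k/n)^b\to0$.

By (2.8), $f_j=f+\mathrm O_{\mathbf P}(h_n)$. So the first term on the right of (2.7) is $t^a+\mathrm O_{\mathbf P}(h_n+1/k)$, where $1/k$ accounts for the integer part. By (1.2) and (2.6), $r(R_j)=\mathrm O_{\mathbf P}\big((k/n)^b\big)$. Multiplying (2.7) by $s_n$ therefore gives

$$
s_n\big(G_n(t)-t^a\big)=-\frac{f_j}{c}\,Z_n(t)+\mathrm O_{\mathbf P}\Big(s_nh_n+\frac{h_n}{\sqrt k}+\sqrt k\,\Big(\frac kn\Big)^b\Big).
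$$

The remainder tends to $0$ in probability. By (2.6), Proposition 2.1 and Slutsky's lemma, the left side converges in distribution to $-(f/c)Z(t)$, jointly in $t\in T$.

By affine invariance, $\hat\alpha_{n,x}=\Psi\big(G_n(1),G_n(\tau),G_n(\tau^2)\big)$. At the point $(1,\theta,\theta^2)$ the function $\Psi$ takes the value $\alpha_x$ and has differential

$$
(z_0,z_1,z_2)\mapsto\frac{d}{(\theta-1)\log\tau}\Big[\frac{z_2-z_1}{\theta}-(z_1-z_0)\Big]. \tag{2.10}
$$

Since $s_n\to\infty$, the delta method (van der Vaart [13], Theorem 3.1) gives

$$
s_n\big(\hat\alpha_{n,x}-\alpha_x\big)\xrightarrow{\ \mathcal D\ }\frac{d\,f}{c\,(\theta-1)\log\tau}\Big(\frac{\xi_2}{\theta}-\xi_1\Big).
$$

By (2.4), $\xi_2/\theta-\xi_1$ is centered Gaussian with variance $(\tau-1)(1+\tau\theta^2)/(\tau\theta)^2$. As $f/c=V_d^af^{1+a}/C_x$, the limit has variance $\sigma_x^2$. ■

The next two remarks are not needed for the theorems. They use (2.7) to explain the conditions on $k_n$.

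**Remark 1** Given (1.1), $f(x)>0$ and (2.1), condition (2.3) is also necessary for consistency. If it fails, then $s_n\to s\in[0,\infty)$ along a subsequence. Neither (2.6) nor (2.7) used (2.3). Multiplying (2.7) by $c\,s_n$ shows that, along this subsequence, $\sqrt k\,(f_j-f)$ converges in distribution to $c\,s\,t^a-fZ(t)$, jointly in $t$. The ratio in Theorem 2.1 then converges in distribution to

$$
\frac{c\,s\,\theta(\theta-1)+f\xi_2}{c\,s\,(\theta-1)+f\xi_1}.
$$

This quotient of independent nondegenerate Gaussian variables is not constant, so $\hat\alpha_{n,x}$ does not tend to $\alpha_x$ in probability.

**Remark 2** Keep the assumptions of Theorem 2.1, and suppose that $r(\delta)=D_x\delta^{\beta_x}+\mathrm o(\delta^{\beta_x})$. In place of (2.9), suppose that $s_nh_n\to\ell_1$ and $\sqrt k\,(k/n)^b\to\ell_2$, both limits being finite. By (2.8), and by (2.5) and (2.6),

$$
\Big(\frac f{f_j}\Big)^a=1-\frac{ac}{f}\,t^ah_n+\mathrm o_{\mathbf P}(h_n),\qquad 
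r(R_j)=\Big(\frac kn\Big)^b\Big[\frac{D_x\,t^b}{(V_df)^b}+\mathrm o_{\mathbf P}(1)\Big].
$$

So (2.7) shows that the limit of $s_n(G_n(t)-t^a)$ is shifted by

$$
-\ell_1\frac{ac}{f}\,t^{2a}+\ell_2\frac{D_x}{C_x}(V_df)^{a-b}\,t^b .
$$

Applying (2.10), we find that $s_n(\hat\alpha_{n,x}-\alpha_x)$ converges in distribution to $\mathcal N(m_x,\sigma_x^2)$, where

$$
m_x=\frac d{\log\tau}\left[\ell_1\,\frac{a\,C_x\,(1-\tau^{2a})}{V_d^a\,f^{1+a}}+\ell_2\,\frac{D_x}{C_x}\,(V_df)^{a-b}\,\frac{(\tau^b-1)(\tau^{b-a}-1)}{\tau^a-1}\right].
$$

Each condition in (2.9) thus removes one term of the bias. The formula agrees with the first display of Remark 2 in [1], except that $f^{1+2a}$ is printed there in place of $f^{1+a}$. As a check, a dilation of the data about $x$ leaves both $\hat\alpha_{n,x}$ and $C_x/f^{1+a}$ unchanged.

## 3 Some proofs

**Proof of Proposition 2.1** Spheres are $\lambda$-null, so $F(\delta)=\mu(B(x,\delta))$ is continuous and is the distribution function of $\|X_1-x\|$. The variables $F(\|X_i-x\|)$ are therefore independent and uniform on $(0,1)$, and $U_1\le\dots\le U_n$ are their order statistics.

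Let $S_1,S_2,\dots$ be the partial sums of independent standard exponential variables. Then

$$
(U_1,\dots,U_n)\overset{\mathcal D}{=}\Big(\frac{S_1}{S_{n+1}},\dots,\frac{S_n}{S_{n+1}}\Big).
$$

Indeed, $(S_1,\dots,S_{n+1})$ has density $e^{-y_{n+1}}$ on $\{0<y_1<\dots<y_{n+1}\}$. In the coordinates $u_i=y_i/y_{n+1}$, $z=y_{n+1}$, this becomes $z^ne^{-z}$. Integrating out $z$ leaves the constant density $n!$ on $\{0<u_1<\dots<u_n<1\}$, as required.

Consequently $Z_n(t)$ is distributed, jointly in $t\in T$, as

$$
\frac n{S_{n+1}}\left[\frac kj\cdot\frac{S_j-j}{\sqrt k}-\sqrt{\frac kn}\cdot\frac{S_{n+1}-n}{\sqrt n}\right].
$$

The factor $n/S_{n+1}$ tends to $1$ in probability, and the second term in the bracket is $\mathrm O_{\mathbf P}(\sqrt{k/n})=\mathrm o_{\mathbf P}(1)$. Apply the central limit theorem to the three independent blocks of summands with indices in $(0,k]$, $(k,\lfloor\tau k\rfloor]$ and $(\lfloor\tau k\rfloor,\lfloor\tau^2k\rfloor]$. It shows that $\big((S_j-j)/\sqrt k\big)_{t\in T}$ converges in distribution to a centered Gaussian vector with covariance $\min(t,t')$. Since $k/j\to1/t$, the limit of $(Z_n(t))_{t\in T}$ is centered Gaussian with covariance $\min(t,t')/(tt')=1/\max(t,t')$. ■
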